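# One Margin Ascent Path Provably Governs the Whole Grokking Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

Lyu et al. (2024) explained grokking in smooth homogeneous nets by a change of implicit bias. For gradient flow with initialization scale $\alpha$ and weight decay $\lambda=\Theta(\alpha^{-p})$, they found a kernel classifier at time $\frac{1-c}{\lambda}\log\alpha$, and an approximate max-margin KKT point at some time before $\frac{1+c}{\lambda}\log\alpha$. We determine the trajectory that joins these two states. After rescaling, training follows the steepest ascent path of the hard margin, at a position given by an explicit clock. This holds for every $\lambda\in[0,1]$, for ReLU nets, for multiclass cross-entropy, and for gradient descent with large steps. For an $L$-homogeneous net the transition occurs at time $\frac1{L\lambda}\log\frac{\alpha^L}{\log(1/\lambda)}$ and has width $\Theta(1/\lambda)$. For smooth nets it has a unique limit profile, approached at an explicit rate. The polynomial relation between $\alpha$ and $\lambda$ is replaced by $\log(1/\lambda)=o(\alpha^L)$, which cannot be weakened. We prove a parallel result for regression.

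## 1 Introduction

An over-parameterized neural net can fit its data in many ways, and the fit it prefers may change during training. Grokking (Power et al., 2022) is a striking instance: test accuracy jumps long after training accuracy has become perfect. Liu et al. (2023) produced this behavior on many tasks by combining large initialization with small weight decay.

Proposed explanations include a passage from lazy to rich training (Kumar et al., 2024) and slow norm minimization at zero loss (Boursier et al., 2025; Musat, 2025). Lyu et al. (2024) proved the passage for smooth homogeneous nets. Boursier et al. (2025) identified the slow motion for a fixed initialization, under a boundedness assumption that excludes separable classification. These results leave two questions open for homogeneous classifiers.

1. What does the net compute during the transition, and exactly when and how quickly does the transition happen? Lyu et al. locate it to within $o(\lambda^{-1}\log\alpha)$ and describe only its two ends.
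2. Which hypotheses are needed? Their theorems require smoothness, exponential loss, gradient flow, zero initial output and $\lambda=\Theta(\alpha^{-p})$. They do not cover the ReLU experiment that motivates them.

**Our Contributions.** We answer both questions with one estimate, Theorem 3.4. It says that the net, the data and the initial direction determine the route of training, while $\alpha$ and $\lambda$ only determine the position along it. The route leaves the initialization in the direction of the kernel SVM and leads to KKT points of the margin problem. The early and late implicit biases are therefore the two ends of one curve. The consequences are as follows.

1. We obtain the location, width and profile of the transition (Corollary 3.6). Afterwards, gradient flow is close to KKT points at all times outside a set of measure $O(1/\lambda)$ (Theorem 3.9).
2. We find how small the weight decay can be before sharpness is lost, and we describe the gradual transition beyond that point (Corollary 3.7).
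3. We cover ReLU nets, cross-entropy, and step sizes $o(\alpha^{2-L})$, although the initial curvature has order $\alpha^{2L-2}$. For smooth nets we also allow large initial outputs (Proposition 3.8).
4. For regression we obtain the profile with error $O(\lambda+\alpha^{-L})$. We also show that the KKT conclusion there needs a regularity hypothesis (Section 3.3).

## 2 Motivating Example: A Single Training Point

Consider the diagonal linear net $f(\theta;x)=\langle u_+^{\odot2}-u_-^{\odot2},x\rangle$ with $\theta(0)=\alpha(\mathbf 1,\mathbf 1)$. Train it by gradient flow on the exponential loss of one positive example $x$. Put $a(t)=\alpha e^{-\lambda t}$ and $v=\theta/a$. Then $\dot v=e^{-f(\theta;x)}\nabla f(v;x)$, so
$$v=(e^{2\sigma x},e^{-2\sigma x}),\qquad \dot\sigma=\exp\big(-a^2f(v;x)\big),\qquad\sigma(0)=0.$$
The effective weight vector is proportional to $\sinh(4\sigma x)$. For small $\sigma$ this is the kernel solution $x$. For large $\sigma$ it concentrates on the coordinates of $x$ of largest magnitude.

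**Role of the Hyperparameters.** The curve involves neither $\alpha$ nor $\lambda$. They appear only in the equation for $\sigma$, which suggests that motion stalls once $a^2f(v;x)$ exceeds the logarithm of the available time. Weight decay restarts the motion by shrinking $a$. With several examples the trajectory does depend on $\alpha$ and $\lambda$, but we will prove that the same picture holds asymptotically.

## 3 Grokking Along the Margin Path

### 3.1 Theoretical Setup

The net $f(\theta;x)$ and the training set $\{(x_i,y_i)\}_{i=1}^n$ are fixed, and constants may depend on them.

**Assumption 3.1.** Every output of $f(\cdot\,;x)$ is positively $L$-homogeneous, with $L\ge2$. Either all outputs are $C^2$ (the *smooth case*), or all are locally Lipschitz and semialgebraic.

The second case includes homogeneous ReLU nets of any depth. We write $\partial$ for the Clarke subdifferential, $z_+=\max\{z,0\}$, and $a(t)=\alpha e^{-\lambda t}$.

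For classification, let $q_1,\dots,q_m$ be the training margins, and let $I_i$ index those of example $i$. In the binary case example $i$ has the one margin $y_if(\theta;x_i)$. In the multiclass case it has the margins $f_{y_i}(\theta;x_i)-f_j(\theta;x_i)$ for $j\ne y_i$. The hard margin is $Q=\min_kq_k$. The cross-entropy loss is
$$\mathcal L(\theta)=\frac1n\sum_{i=1}^n\log\Big(1+\sum_{k\in I_i}e^{-q_k(\theta)}\Big).$$
Let $w_k=-\partial\mathcal L/\partial q_k>0$. With any choice of $g_k\in\partial q_k(\theta(t))$, gradient flow ($\eta=0$) and gradient descent ($\eta>0$, $t\in\eta\mathbb N$) are
$$\dot\theta=\sum_kw_kg_k-\lambda\theta\quad\text{a.e.},\qquad\qquad\theta(t+\eta)=e^{-\eta\lambda}\Big(\theta(t)+\eta\sum_kw_kg_k\Big).$$
The second rule is the usual update with learning rate $\eta e^{-\eta\lambda}$ and weight decay $(e^{\eta\lambda}-1)/\eta$. For gradient flow we also allow the exponential loss $\frac1n\sum_ke^{-q_k}$.

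### 3.2 Grokking in Classification

Fix an initial direction $\bar\theta$, and let $A=\{k:q_k(\bar\theta)=0\}$.

**Assumption 3.2.** We have $Q(\bar\theta)=0$, the margins are $C^2$ near $\bar\theta$, and some $h$ satisfies $\langle\nabla q_k(\bar\theta),h\rangle>0$ for all $k\in A$.

This holds in the setting of Lyu et al. (2024), where the initial output is zero and the tangent features are separable. The two implicit biases are given by
$$\min\tfrac12\|h\|^2\quad\text{s.t.}\quad\langle\nabla q_k(\bar\theta),h\rangle\ge1\ \ (k\in A),\tag{K1}$$
$$\min\tfrac12\|u\|^2\quad\text{s.t.}\quad q_k(u)\ge1\ \ (k\in[m]).\tag{R1}$$
Let $h_{\rm ntk}$ solve (K1). Let $\mathcal K$ be the set of KKT points of (R1). These are the feasible $u$ of the form $\sum_k\mu_kg_k$, where $g_k\in\partial q_k(u)$, $\mu_k\ge0$, and $\mu_k=0$ whenever $q_k(u)>1$.

**Definition 3.3.** Let $D(v)$ be the convex hull of the sets $\partial q_k(v)$ with $q_k(v)=Q(v)$. An *ascent curve* is a maximal absolutely continuous solution of
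$$V'(\sigma)\in D(V(\sigma)),\qquad V(0)=\bar\theta.$$
Its *margin path* $\Gamma$ is the same curve, parameterized so that $Q(\Gamma(\tau))=\tau$. Its *profile* is $U(s)=e^{-s}\Gamma(e^{Ls})$ for $s\in\mathbb R$.

Appendix B shows that margin paths exist and are defined for all $\tau\ge0$. All of them coincide near $\tau=0$, where
$$\Gamma(\tau)=\bar\theta+\tau h_{\rm ntk}+O(\tau^{3/2}).\tag{1}$$
In the smooth case there is exactly one margin path.

A *run* is a training trajectory with $\alpha\ge1$, $\lambda\in[0,1]$ and $\eta\ge0$. Its perturbation size $\delta$ and its clock $\tau$ are defined by
$$\delta=\eta\alpha^{L-2}+\Big\|\frac{\theta(0)}\alpha-\bar\theta\Big\|,\qquad\Lambda(t)=\log\Big(a(t)^{2L-2}\min\{t,1/\lambda\}\Big),\qquad\tau(t)=\frac{\Lambda(t)}{a(t)^L}.$$
Gradient flow from $\alpha\bar\theta$ has $\delta=0$.

**Theorem 3.4 (Main theorem).** *Under Assumptions 3.1 and 3.2, for every $M>0$ and $\xi\in(0,1)$ there is $r>0$ with the following property. Every run has a margin path $\Gamma$ such that*
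$$\Big\|\frac{\theta(t)}{a(t)}-\Gamma(\tau(t))\Big\|\le\xi\,\tau(t)$$
*at all times $t$ with $\Lambda(t)\ge1/r$ and $\delta/r\le\tau(t)\le M$. In the smooth case one can take $r=c\,\xi^2$, with $c>0$ independent of $\xi$.*

No relation between $\alpha$ and $\lambda$ is assumed. The error is small compared with the displacement $\Gamma(\tau)-\bar\theta$, so the estimate is informative even as $\tau\to0$. For small $\xi$ it also shows that the training accuracy is perfect at all these times.

**Key Proof Insight.** As in Lyu et al. (2024), dividing by $a(t)$ removes the decay term. We then measure time by the accumulated loss weight. In this time the velocity is a convex combination of gradients of nearly minimal margins, and the hyperparameters enter only through a small error. A stability estimate keeps the trajectory near an ascent curve. Its position is recovered separately: above margin $\tau(t)$ training is too slow to advance, and below that margin it is too fast to remain. See Appendices B.2 and B.3.

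We will mostly consider sequences of runs with $\lambda>0$ and
$$\lambda\to0,\qquad\frac{\alpha^L}{\log(1/\lambda)}\to\infty,\qquad\delta\to0.\tag{$\star$}$$
For these we set
$$N=\log\frac1\lambda,\qquad T_*=\frac1{L\lambda}\log\frac{\alpha^L}{N}.$$
For gradient descent, times are rounded down to $\eta\mathbb N$.

#### 3.2.1 Kernel Regime

**Corollary 3.5.** *Suppose $f(\cdot\,;x)$ vanishes and is differentiable at $\bar\theta$. Along any runs and times with $\Lambda\to\infty$, $\tau\to0$ and $\delta/\tau\to0$,*
$$f(\theta(t);x)/\Lambda(t)\to\langle\nabla f(\bar\theta;x),h_{\rm ntk}\rangle.$$
*Under $(\star)$ with $\delta=0$, this applies whenever $\alpha^{2L-2}t\to\infty$ and $\lambda(T_*-t)\to\infty$.*

Taking $\lambda=\Theta(\alpha^{-p})$ and $t=\frac{1-c}\lambda\log\alpha$ gives Theorem 3.4 of Lyu et al. (2024). Here $\Lambda=\log(\alpha^{2(L-1)c}/\lambda)$. The exponent $c$ in their normalizing factor should thus read $2(L-1)c$, which does not affect the classifier.

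#### 3.2.2 The Transition

**Corollary 3.6.** *Assume $(\star)$ and fix $S>0$. Each run has a profile $U$ such that*
$$\sup_{|s|\le S}\big\|N^{-1/L}\theta(T_*+s/\lambda)-U(s)\big\|\to0.$$
*In the smooth case $U$ is the same for all runs, and the error is $O(N^{-1/2}+\delta^{1/2})$.*

The normalized margin $Q(\theta)/\|\theta\|^L$ at time $T_*+s/\lambda$ is therefore $\|U(s)\|^{-L}+o(1)$. By Lemma B.2, this function is $O(e^{Ls})$ as $s\to-\infty$, is bounded below at $s=0$, and is locally Lipschitz, all uniformly over profiles. Hence the width of the transition is exactly of order $1/\lambda$. The time $\lambda^{-1}\log\alpha$ comes $\frac1L\log\log\frac1\lambda$ such widths after $T_*$.

If $\alpha\to\infty$ and the middle condition of $(\star)$ fails, the next result applies along a subsequence.

**Corollary 3.7.** *Let $\alpha\to\infty$, $\delta\to0$ and $0\le\lambda\le e^{-b\alpha^L}$ for some $b>0$. Each run has a margin path $\Gamma$ such that, for all fixed $\tau\in(0,b)$ and $K>0$,*
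$$\alpha^{-1}\theta\big(Ke^{\tau\alpha^L}\big)-\Gamma(\tau)\to0.$$

In this regime the net leaves its initial direction at times $o(1/\lambda)$, and multiplying the training time by a constant has no limiting effect. So the middle condition of $(\star)$ is necessary for a sharp exit from the kernel regime. For $\lambda=0$ the net follows the same family of paths on an exponentially slower clock. This agrees with the very gradual improvement that Lyu et al. observe without weight decay.

Scaling up a standard initialization gives large outputs, some of which have the wrong sign. For smooth nets this only changes the starting point of the path. Define the perceptron loss $P(v)=\frac1n\sum_i\big(\max_{k\in I_i}(-q_k(v))\big)_+$.

**Proposition 3.8.** *Consider the smooth case with cross-entropy, and let $\theta(0)=\alpha\theta_0$ with $Q(\theta_0)<0$. Suppose a unit vector $h$ and a number $\gamma_0>0$ satisfy $\langle\nabla q_k(v),h\rangle\ge\gamma_0$ for all $k$ whenever $\|v-\theta_0\|\le nP(\theta_0)/\gamma_0$. Then there is a point $\bar\theta$, independent of $\alpha,\lambda,\eta$ and satisfying Assumption 3.2, for which the convergence in Corollary 3.6 holds. The condition $\delta\to0$ is replaced by $\eta\alpha^{L-2}\to0$.*

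#### 3.2.3 Rich Regime

**Theorem 3.9.**

1. *Along every profile, $\|U(s)\|$ is nonincreasing and all limit points as $s\to\infty$ lie in $\mathcal K$. If the net is semialgebraic, $U(s)$ converges to a single point of $\mathcal K$.*
2. *Consider gradient flow under $(\star)$. For each $\xi>0$ there is $C_\xi$ such that, far enough along the sequence, the set*
$$\{t\ge T_*:\operatorname{dist}(N^{-1/L}\theta(t),\mathcal K)>\xi\}$$
*has measure at most $C_\xi/\lambda$.*
3. *In the same setting, fix $s$ and take $U$ from Corollary 3.6 with $S>|s|$. The normalized margin is at least $\|U(s)\|^{-L}-o(1)$, uniformly over $t\ge T_*+s/\lambda$.*

The interval $[\frac1\lambda\log\alpha,\frac{1+c}\lambda\log\alpha]$ lies after $T_*$ and is much longer than $1/\lambda$. Theorem 3.5 of Lyu et al. (2024) finds one approximate KKT point in it. Part 2 shows that all but an $O(1/\log\alpha)$ fraction of its times give one.

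**Key Proof Insight.** A profile moves on the surface $Q=1$ and satisfies $\frac{d}{ds}\frac12\|U\|^2=-\|U'\|^2$. The rescaled gradient flow has a similar bounded energy budget. Both can therefore move quickly for only a bounded time, and slow motion forces approximate KKT conditions. See Appendix B.5.

#### 3.2.4 Examples

**Modular Addition.** Take $f(\theta;x)=W_2\operatorname{ReLU}(W_1x+b_1)$ on concatenated one-hot inputs, with Gaussian $\bar W_1$, $\bar b_1=0$ and $\bar W_2=0$. Almost surely no training preactivation vanishes, so the margins are polynomial near $\bar\theta$. The functions $\omega\mapsto\operatorname{ReLU}\langle\omega,x_i\rangle$ have distinct kink hyperplanes and are therefore linearly independent. By the law of large numbers, the $n$ hidden feature vectors are linearly independent with probability tending to one as the width grows. On that event Assumption 3.2 holds. Since $L=2$, Corollary 3.6 then applies to cross-entropy gradient descent with any $\eta\to0$, however fast $\alpha$ grows.

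**Diagonal Linear Nets.** For the net of Section 2, Lyu et al. (2024) expected the late phase to be globally optimal, but proved only the KKT conditions. The profile confirms their expectation.

**Corollary 3.10.** *Let the data have optimal $L^1$-margin $\gamma_1>0$ in $\mathbb R^d$, and fix $s>\frac12\log\gamma_1$. For gradient flow under $(\star)$, the $L^1$-margin of the effective weight is at least $\gamma_1\big(1-\frac{\log2d}{2s-\log\gamma_1}\big)-o(1)$ at all times $t\ge T_*+s/\lambda$.*

### 3.3 Grokking in Regression

Let $F(\theta)=(f(\theta;x_i))_{i\le n}$ have Jacobian $J$. We run gradient flow on $\frac1n\|F-y\|^2+\frac\lambda2\|\theta\|^2$ from $\alpha\bar\theta$. Like Lyu et al. (2024), we assume that the net is smooth, $F(\bar\theta)=0$, and $J(\bar\theta)$ has rank $n$. The path now solves
$$\Gamma'=J(\Gamma)^+y,\qquad\Gamma(0)=\bar\theta,\qquad\text{where }J^+=J^\top(JJ^\top)^{-1}.$$
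Let $[0,\tau_{\max})$ be its maximal interval of existence within the set where $J$ has rank $n$. Then $F(\Gamma(\tau))=\tau y$, and $\Gamma'(0)$ is the minimum-norm kernel interpolant. Again put $U(s)=e^{-s}\Gamma(e^{Ls})$. The late phase problem is
$$\min\tfrac12\|\theta\|^2\quad\text{s.t.}\quad F(\theta)=y.\tag{R2}$$

**Theorem 3.11.** *For every $M\in(0,\tau_{\max})$ there are $c,C>0$ such that, whenever $\alpha\ge C$, $a=a(t)$ satisfies $a^{-L}\le M$, and $0\le\lambda a^{2-2L}\le c$,*
$$\Big\|\frac{\theta(t)}a-\Gamma(a^{-L})\Big\|\le Ca^{-L}\Big(\alpha^{-L}+\lambda a^{2-2L}+e^{-ca^{2L-2}t}\Big).$$
*Suppose also that $y$ is a regular value of $F$. Then $\tau_{\max}=\infty$, and all limit points of $U$ as $s\to\infty$ are KKT points of (R2). Moreover, for each $\xi>0$, large $\alpha$ and small $\lambda>0$, the time after $\lambda^{-1}\log\alpha$ spent farther than $\xi$ from these KKT points is at most $C_\xi/\lambda$.*

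Let $\alpha\to\infty$ and $\lambda\to0$ at arbitrary rates. At $t=\frac{1-c'}\lambda\log\alpha$ with $c'\in(0,1)$, the bound and a Taylor expansion give the kernel limit in Theorem 3.9 of Lyu et al. Inside the window, for $e^{Ls}<\tau_{\max}$, it gives
$$\theta\big((\log\alpha+s)/\lambda\big)=U(s)+O(\lambda+\alpha^{-L}).$$

If $F$ is $C^\infty$, Sard's theorem shows that almost every $y$ is a regular value. Theorem 3.10 of Lyu et al. asserts KKT limit points with no such hypothesis, but some hypothesis is required.

**Proposition 3.12.** *There is a polynomial 4-homogeneous model with zero initial output and independent tangent features for which (R2) is feasible and has no KKT point.*

## 4 Conclusion

With large initialization, the kernel and rich biases of a homogeneous net are joined by a margin ascent path. Weight decay converts a very slow traversal of this path into a transition of width $1/\lambda$ at an explicit time.

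The analysis has several limitations. We do not track how the constants depend on the net and the data. For nonsmooth nets we prove closeness to some margin path, and we do not prove uniqueness beyond the first kink. The guarantees over an infinite time horizon concern gradient flow only. Finally, whether the end of the path generalizes depends on the task, and we have not settled this for modular addition.

## A Additional Related Works

**Grokking Times.** The appendix of Lyu et al. (2024) already shows, in their setting, that the kernel regime lasts at least until $T_*-O(1/\lambda)$. The matching upper bound and the profile are new here. Xu et al. (2026) prove grokking for ridge regression. Truong et al. (2026) relate the delay to the logarithm of a ratio of norms.

**Motion at Zero Loss.** Our regression profile solves the Riemannian norm minimization flow of Boursier et al. (2025), who also point out the time scale $1/\lambda$ of that motion. Theorem 3.11 identifies the orbit selected by a large initialization and gives an error bound in the joint limit. Kim (2027) studies the effect of this motion on the predictor under the squared loss.

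**Margin Dynamics Without Weight Decay.** Moroshko et al. (2020) found that $\log(1/\mathcal L)/\alpha^L$ controls the passage from kernel to rich behavior in diagonal linear nets. They described the intermediate predictors under a stability condition on the support vectors. Our clock is modeled on their ratio.

Xiao and Jia (2026) approximate linear logistic regression at large initialization by a path whose second stage ascends the minimum margin. Definition 3.3 and Proposition 3.8 are nonlinear counterparts of that description. Schechtman and Schreuder (2025) view late training of nonsmooth homogeneous nets as a discretized flow of the normalized margin, assuming that this margin is already positive. Monotonicity of the normalized margin and directional convergence go back to Lyu and Li (2020) and Ji and Telgarsky (2020). Wu et al. (2024) analyze large steps for the logistic loss in linear and kernel regimes.

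## B Proofs for Classification

### B.1 Preliminaries

Positive constants $c,C$ may change between occurrences. They may depend on $\bar\theta$ and $M$, but never on the run. We use three standard facts.

- **Homogeneity** (Lyu and Li, 2020, Theorem B.2). For $\kappa>0$ we have $\partial q_k(\kappa v)=\kappa^{L-1}\partial q_k(v)$. Also $\langle g,v\rangle=Lq_k(v)$ for all $g\in\partial q_k(v)$.
- **Chain rule** (Davis et al., 2020, Theorem 5.8; immediate in the smooth case). Along an absolutely continuous curve $v$, at almost every time, $(q_k\circ v)'=\langle g,v'\rangle$ for all $g\in\partial q_k(v)$.
- **Existence** (Aubin and Cellina, 1984, Chapter 2). An upper semicontinuous differential inclusion with nonempty compact convex values has local solutions from every point. The map $D$ is of this kind.

If $q_k(v)=Q(v)$ at some time, the function $(q_k-Q)\circ v$ has a minimum there. Hence, at almost every time,
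$$(Q\circ v)'=\langle g,v'\rangle\quad\text{for all }g\in D(v).\tag{2}$$

Let $v$ be a locally Lipschitz curve on an interval $I$ starting at $0$. We call it an *$\varepsilon$-ascent curve* if $\|v(0)-\bar\theta\|\le\varepsilon$ and the following holds for almost every $\sigma$. There are a point $\hat v=v(\hat\sigma)$ with $(\sigma-\varepsilon)_+\le\hat\sigma\le\sigma$, a probability vector $p$, and $g_k\in\partial q_k(\hat v)$ such that
$$v'(\sigma)=\sum_kp_kg_k,\qquad\sum_kp_k\big(q_k(\hat v)-Q(\hat v)_+\big)_+\le\varepsilon.\tag{3}$$
Ascent curves satisfy this with $\varepsilon=0$. We use $Q_+$ because cross-entropy need not favor the smallest of several negative margins.

### B.2 Ascent Curves and Their Stability

Put $\gamma=1/\|h_{\rm ntk}\|$ and $h_*=\gamma h_{\rm ntk}$. Then $\min_{k\in A}\langle\nabla q_k(\bar\theta),h\rangle\le\gamma\|h\|$ for all $h$, with equality at the unit vector $h_*$. The first lemma adapts the perceptron argument of Novikoff (1962).

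**Lemma B.1.** *There are $\sigma_0,\varepsilon_0,C_0>0$ such that every $\varepsilon$-ascent curve with $\varepsilon\le\varepsilon_0$ satisfies $Q(v(\sigma))\ge\gamma^2\sigma/2$ for $C_0\varepsilon\le\sigma\le\sigma_0$. If $\varepsilon=0$, then on $[0,\sigma_0]$ we also have $\|v'\|\ge\gamma/2$ and $v(\sigma)=\bar\theta+\gamma\sigma h_*+O(\sigma^{3/2})$.*

*Proof.* Choose a closed ball about $\bar\theta$ on which the margins are $C^2$ and $q_k-Q_+\ge c$ for $k\notin A$. The speed is bounded there, so $v$ stays in the ball up to $\sigma_0$ if $\sigma_0$ and $\varepsilon_0$ are small. By (3), $\sum_{k\notin A}p_k\le C\varepsilon$.

Let $X=v-\bar\theta$. Both $X$ and $\hat v-\bar\theta$ are $O(\sigma+\varepsilon)$. Thus $\langle v',h_*\rangle\ge\gamma-C(\sigma+\varepsilon)$, and
$$\langle X,h_*\rangle\ge\gamma\sigma-C(\sigma^2+\varepsilon).\tag{4}$$
Taylor's formula, the inequality $q_k(\bar\theta)\ge0$, and (3) give
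$$\langle v',X\rangle\le\sum_kp_kq_k(\hat v)+C(\sigma^2+\varepsilon)\le Q(\hat v)_++C(\sigma^2+\varepsilon)\le\gamma\|X\|+C(\sigma^2+\varepsilon).$$
For a large $C_1$ and small $\sigma_0$, (4) yields $\|X\|\ge\gamma\sigma/2$ on $[C_1\varepsilon,\sigma_0]$. On this interval, therefore, $\|X\|'\le\gamma+C(\sigma+\sqrt{\varepsilon/\sigma})$. Since $\|X(C_1\varepsilon)\|\le C\varepsilon$, we obtain $\|X\|\le\gamma\sigma+C(\sigma^2+\sqrt{\varepsilon\sigma})$. Expanding the square and using (4),
$$\|X-\gamma\sigma h_*\|^2\le C\sigma^2\big(\sigma+\sqrt{\varepsilon/\sigma}\big).$$
On the ball, the minimum defining $Q$ is attained in $A$. So $Q(v)\ge\gamma^2\sigma-C\|X-\gamma\sigma h_*\|-C\sigma^2$. Taking $C_0$ large and decreasing $\sigma_0$ proves all the claims. ∎

**Lemma B.2.** *Along every ascent curve, $Q(V)$ increases from $0$ to $\infty$ and $Q(V)/\|V\|^L$ is nondecreasing. While $Q(V)\le2M$, we have $\|V\|\le C$ and $c\le(Q\circ V)'=\|V'\|^2\le C$, uniformly over ascent curves.*

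*Proof.* By (2) and homogeneity, $(Q\circ V)'=\|V'\|^2$ and $\langle V,V'\rangle=LQ(V)$. Together with Lemma B.1, this gives $Q(V)>0$ for $\sigma>0$. By Cauchy–Schwarz,
$$\Big(\log\frac{Q(V)}{\|V\|^L}\Big)'=\frac{\|V'\|^2\|V\|^2-\langle V,V'\rangle^2}{Q(V)\|V\|^2}\ge0.$$
For $\sigma\ge\sigma_0$ we thus have $Q(V)\ge c$ and $\|V\|^L\le CQ(V)$. It follows that $\|V'\|\ge LQ(V)/\|V\|\ge c$. Before $\sigma_0$, Lemma B.1 supplies the lower bound on the speed. While $Q(V)\le2M$ the curve is bounded, hence Lipschitz and extendable, so it reaches the level $2M$. Finally, $M$ is arbitrary. ∎

Margin paths are therefore defined on $[0,\infty)$ and are uniformly Lipschitz on bounded intervals. Lemma B.1 gives $Q(V(\sigma))=\gamma^2\sigma+O(\sigma^{3/2})$, which proves (1). Let $S_V$ be the time at which $Q(V)=2M$.

**Lemma B.3.** *Let $v$ be an $\varepsilon$-ascent curve on $I$, with $\varepsilon$ below a constant depending on $M$.*

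*(a) Every ascent curve $V$ satisfies $\|v(\sigma)-V(\sigma)\|\le C(\varepsilon+\sqrt{\varepsilon\sigma})$ on $I\cap[0,\sigma_0]$. In the smooth case this also holds on $I\cap[0,S_V]$.*

*(b) Let $\zeta>0$. If $\varepsilon$ is small enough in terms of $\zeta$ and $M$, some ascent curve $V$ satisfies $\|v-V\|\le\zeta$ on $I\cap[0,S_V]$.*

*Proof.* (a) We use the comparison method for gradient flows of semiconvex functions (see Brezis, 1973). Put $\Delta=v-V$.

First we check that $Q(\hat v)\ge-C\varepsilon$. For $\hat\sigma\le C_0\varepsilon$ this follows from Lipschitz continuity, and up to $\sigma_0$ it follows from Lemma B.1. In the smooth case it persists after $\sigma_0$ as long as $\|\Delta\|$ stays below a small constant $c_1$, because then $Q(V)\ge\gamma^2\sigma_0/2$.

Now (3) gives $\sum_kp_kq_k(v)\le Q(v)+C\varepsilon$ and $v'=\sum_kp_k\nabla q_k(v)+O(\varepsilon)$. Write $V'=\sum_k\bar p_k\nabla q_k(V)$, with $\bar p$ supported on the margins that are minimal at $V$. Taylor's formula yields
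$$\langle v',\Delta\rangle\le\sum_kp_k\big(q_k(v)-q_k(V)\big)+C\|\Delta\|^2+C\varepsilon\le Q(v)-Q(V)+C\|\Delta\|^2+C\varepsilon,$$
$$\langle V',\Delta\rangle\ge\sum_k\bar p_k\big(q_k(v)-q_k(V)\big)-C\|\Delta\|^2\ge Q(v)-Q(V)-C\|\Delta\|^2.$$
Subtracting gives $(\|\Delta\|^2)'\le C\|\Delta\|^2+C\varepsilon$. By Grönwall's inequality, $\|\Delta\|^2\le C(\varepsilon^2+\varepsilon\sigma)$. For small $\varepsilon$ the threshold $c_1$ is never reached.

(b) Suppose that $\varepsilon_j$-ascent curves $v_j$ on $I_j$ violate the claim, with $\varepsilon_j\to0$. By Lemma B.2, choose $B$ and $\bar S$ strictly larger than the suprema of $\max_{[0,S_V]}\|V\|$ and of $S_V$ over all ascent curves. Let $S_j$ be the least of $\sup I_j$, $\bar S$, and the first time at which $\|v_j\|=B$. Freeze $v_j$ after $S_j$. These curves are uniformly Lipschitz. Along a subsequence, $S_j\to S$, $v_j\to v_\infty$ uniformly, and $v_j'\to v_\infty'$ weakly in $L^2[0,\bar S]$.

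By (a), $v_\infty$ agrees with an ascent curve up to $\min\{\sigma_0,S\}$. Consider almost any $\sigma<S$ with $Q(v_\infty(\sigma))>0$. By (3), the weights of the margins that are not minimal at $v_\infty(\sigma)$ tend to zero. Upper semicontinuity of $\partial q_k$ then gives $\operatorname{dist}(v_j'(\sigma),D(v_\infty(\sigma)))\to0$. Since $D$ has closed convex values, Mazur's lemma gives $v_\infty'\in D(v_\infty)$ at almost all such times. By (2), $Q(v_\infty)$ cannot decrease while it is positive, so it stays positive. Thus $v_\infty|_{[0,S]}$ extends to an ascent curve $V$.

If $S>S_V$, then $v_j\to V$ uniformly on $[0,S_V]$. Otherwise $S<\bar S$ and $\|V(S)\|<B$. In that case $S_j=\sup I_j$ for large $j$, and $\sup_{I_j}\|v_j-V\|\to0$. Both cases contradict the choice of $v_j$. ∎

Taking $\varepsilon=0$ in (a) proves the uniqueness statements after Definition 3.3.

### B.3 Proof of Theorem 3.4

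**Step 1: Training is an approximate ascent curve.** Put $v=\theta/a$, $\beta=a^L$, $z_k=q_k(\theta)=\beta q_k(v)$, $z_*=(\min_kz_k)_+$ and $W=\sum_kw_k$. Both losses satisfy
$$w_k\le e^{-z_k},\qquad\frac{e^{-z_*}}{2n}\le W\le\mathcal L.\tag{5}$$
For the exponential loss this is immediate. For cross-entropy, $w_k=\frac1n\frac{e^{-z_k}}{1+E_i}$ for $k\in I_i$, where $E_i=\sum_{k\in I_i}e^{-z_k}$. Then (5) follows because some $E_i$ is at least $e^{-z_*}$ and because $\frac E{1+E}\le\log(1+E)$. For cross-entropy we also have $W\le1$.

For gradient descent, interpolate $v$ linearly and let $\hat t$ be the last iterate time not exceeding $t$. For gradient flow let $\hat t=t$. By homogeneity,
$$\frac{dv}{dt}=\frac{d\sigma}{dt}\sum_kp_kg_k,\qquad\frac{d\sigma}{dt}:=a(\hat t)^{L-2}W(\hat t),\qquad p_k=\frac{w_k(\hat t)}{W(\hat t)},\qquad g_k\in\partial q_k(v(\hat t)),$$
where $\sigma(0)=0$. One step advances $\sigma$ by at most $\delta$. By (5), $p_k\le2ne^{-(z_k-z_*)}$. Since $ze^{-z}\le\frac12$, we get $\sum_kp_k(z_k-z_*)_+\le nm$. As $\beta$ is nonincreasing, $v$, viewed as a function of $\sigma\in[0,\sigma(t)]$, is an $\varepsilon(t)$-ascent curve with
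$$\varepsilon(t)=nm/\beta(t)+\delta.$$
Call $t$ *admissible* if it satisfies the conditions of the theorem. Since $1/\beta=\tau/\Lambda$, admissible times have $\varepsilon(t)\le(nm+1)r\tau(t)$.

**Step 2: Choice of the path.** Let $\zeta>0$ be small. For an ascent curve $V$ and an admissible $t$, let $S_t$ be the time at which $Q(V)=2\tau(t)$. Lemma B.2 gives $c\tau(t)\le S_t\le C\tau(t)$. We claim that, for small enough $r\le\zeta^2$, a single $V$ satisfies
$$\|v(\sigma)-V(\sigma)\|\le\zeta\tau(t)\qquad\text{for }\sigma\le\sigma_1:=\min\{\sigma(t),S_t\}\tag{6}$$
at every admissible $t$.

In the smooth case, Lemma B.3(a) bounds the left side by $C\sqrt r\,\tau(t)$, so $r=c\zeta^2$ suffices. In general, the trajectory up to the supremum of the admissible times is an $(nm+1)Mr$-ascent curve. Choose $V$ for it by Lemma B.3(b). If $S_t>\sigma_0$, then $\tau(t)\ge c$, and (b) gives (6) for small $r$. If $S_t\le\sigma_0$, then (a) gives (6).

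Now fix an admissible $t$. From here on, $a,\beta,\Lambda,\tau$ without arguments are evaluated at $t$. Put $T=\min\{t,1/\lambda\}$ and $\psi=Q\circ V$. The definition of $\Lambda$, together with (6) and $\delta\le r\tau$, gives
$$a^{L-2}Te^{-\Lambda}=1/\beta,\qquad|Q(\hat v)-\psi(\sigma)|\le C_2\zeta\tau\quad(\sigma\le\sigma_1).\tag{7}$$

**Step 3: Training is not ahead of the clock.** Suppose that $t'\le t$ and $Q(v(\hat t'))\ge\tau$. Put $\ell=\lambda(t-\hat t')\ge\lambda(t-t')$. All margins $z_k$ at time $\hat t'$ are at least $\Lambda e^{L\ell}\ge\Lambda+L\ell$. Hence
$$\frac{d\sigma}{dt}(t')\le ma^{L-2}e^{(L-2)\ell}e^{-\Lambda-L\ell}\le ma^{L-2}e^{-\Lambda}e^{-2\lambda(t-t')}.$$
Integrate over such $t'$ and use (7). The set of $\sigma\le\sigma(t)$ with $Q(\hat v)\ge\tau$ has measure at most $m/\beta\le mr\tau$. By (7), this set contains every $\sigma\le\sigma_1$ with $\psi(\sigma)\ge(1+C_2\zeta)\tau$. Since $0<\psi'\le C$, we get $\psi(\sigma_1)\le(1+C\zeta)\tau$, which is less than $2\tau$ for small $\zeta$. Thus $\sigma_1=\sigma(t)$, and
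$$\sigma(t)\le C\tau,\qquad\psi(\sigma(t))\le(1+C\zeta)\tau.\tag{8}$$

**Step 4: Training is not behind the clock.** Write $\psi(\sigma(t))=(1-\rho)\tau$. For $t'\in[t-T/\Lambda,t]$ we have $\lambda(t-\hat t')\le1/\Lambda+\eta\le(1+M)r$. Here we used $\lambda\le1$ and $\eta\le\delta\le Mr$. By (7) and the monotonicity of $\psi$, at time $\hat t'$,
$$z_*\le\beta e^{Cr}(1-\rho+C_2\zeta)\tau\le\Lambda(1-\rho+C\zeta).$$
Combining (8), (5) and (7),
$$\frac{C\Lambda}\beta\ge\sigma(t)\ge\frac T\Lambda\cdot\frac{a^{L-2}}{2n}e^{-\Lambda(1-\rho+C\zeta)}=\frac{e^{\Lambda(\rho-C\zeta)}}{2n\beta\Lambda}.$$
Therefore $\rho\le C\zeta+\Lambda^{-1}\log(C\Lambda^2)$. Since $\Lambda\ge\zeta^{-2}$, this is at most $C\zeta$.

Steps 3 and 4 give $|\psi(\sigma(t))-\tau|\le C\zeta\tau$. We have $V(\sigma(t))=\Gamma(\psi(\sigma(t)))$, and $\Gamma$ is Lipschitz on $[0,2M]$. So (6) yields $\|\theta(t)/a-\Gamma(\tau)\|\le C\zeta\tau$. Take $\zeta$ to be a small constant multiple of $\xi$. ∎

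### B.4 Kernel Regime and Transition

*Proof of Corollary 3.5.* Theorem 3.4 and (1) give $\theta/a=\bar\theta+\tau(h_{\rm ntk}+o(1))$. Expand $f(\theta;x)=a^Lf(\theta/a;x)$ at $\bar\theta$ and use $a^L\tau=\Lambda$.

For the last assertion, suppose first that $t\le1/\lambda$. Then $\alpha/e\le a\le\alpha$ and $\Lambda=\log(\alpha^{2L-2}t)+O(1)$. This tends to infinity and is $O(N+\log\alpha)=o(a^L)$. If instead $t>1/\lambda$, then $a^L/N=e^{L\lambda(T_*-t)}\to\infty$ and $\Lambda=N+(2L-2)\log a$. Again $\Lambda\to\infty$ and $\tau\to0$. ∎

*Proof of Corollary 3.6.* At $t=T_*+s/\lambda$ we have $a=N^{1/L}e^{-s}$, and eventually $t\ge1/\lambda$. So $\Lambda=N+O(\log N)$ and $\tau=e^{Ls}(1+O(N^{-1}\log N))$. Rounding changes $s$ by at most $\eta\lambda\le\delta$. Apply Theorem 3.4 with $M=2e^{LS}$. In the smooth case we may take $\xi=C\sqrt{1/N+\delta}$. ∎

*Proof of Corollary 3.7.* At $t=Ke^{\tau\alpha^L}$ we have $\lambda t\to0$. Hence $a/\alpha\to1$, $\Lambda=\tau\alpha^L+O(\log\alpha)$ and $\tau(t)\to\tau$. Apply Theorem 3.4 with $M=b$. ∎

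*Proof of Proposition 3.8.* Let $\mathcal W=\{w\ge0:\sum_{k\in I_i}w_k\le1/n\text{ for all }i\}$. Then $P(v)=\max_{w\in\mathcal W}\big(-\sum_kw_kq_k(v)\big)$. Take a solution of $Y'=\sum_k\bar w_k\nabla q_k(Y)$ with $Y(0)=\theta_0$, where $\bar w$ is a maximizer at $Y$. As in (2), $(P\circ Y)'=-\|Y'\|^2$.

While $P(Y)>0$ we have $\sum_k\bar w_k\ge1/n$, so $\|Y'\|\ge\gamma_0/n$ within the given ball. The length traveled is then at most $n(P(\theta_0)-P(Y))/\gamma_0$. Thus $Y$ stays in the ball and first reaches $P=0$ at a finite time $b$. The point $\bar\theta=Y(b)$ satisfies Assumption 3.2.

Use the time variable $\alpha^{L-2}t\in[0,b]$. As long as $\Delta=v-Y$ has norm at most one, Step 1 gives $v'=\sum_kw_k\nabla q_k(v)+o(1)$ with $w\in\mathcal W$. A softmax average of $j$ numbers is within $\log j$ of their maximum, and $\beta\to\infty$. Therefore $-\sum_kw_kq_k(v)\ge P(v)-o(1)$. As in Lemma B.3(a),
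$$\langle v',\Delta\rangle\le P(Y)-P(v)+C\|\Delta\|^2+o(1),\qquad\langle Y',\Delta\rangle\ge P(Y)-P(v)-C\|\Delta\|^2.$$
By Grönwall's inequality, $v(t_1)\to\bar\theta$ at $t_1=b\alpha^{2-L}$, rounded down if necessary. Restart at $t_1$ with scale $a(t_1)$. The restarted runs satisfy $(\star)$, and their transition time is $T_*-t_1$. Corollary 3.6 completes the proof. ∎

### B.5 Rich Regime

*Proof of Theorem 3.9, part 1.* We have $Q(U)=1$ and $\Gamma'=V'/\|V'\|^2$. By homogeneity,
$$U'=-U+\mu g,\qquad g\in D(U),\qquad\mu=L/\|g\|^2\le\|U\|^2/L.$$
Since $\langle g,U\rangle=L$, we get $\langle g,U'\rangle=0$. So $E=\frac12\|U\|^2$ satisfies $E'=-\|U'\|^2$. For almost every $s\ge0$, the pair $(U,U')$ lies in the compact set
$$Z=\{(u,\mu g-u):Q(u)=1,\ \|u\|\le\|U(0)\|,\ 0\le\mu\le\|U(0)\|^2/L,\ g\in D(u)\}.$$
Suppose $U(s_j)\to u$ with $s_j\to\infty$. Since $\int_{s_j}^{s_j+1}\|U'\|^2\to0$, there are $s_j'\in[s_j,s_j+1]$ at which $(U,U')$ lies in $Z$ and tends to $(u,0)$. Hence $(u,0)\in Z$, and so $u\in\mathcal K$.

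For convergence we use the argument of Kurdyka (1998). Let $E_\infty=\lim E$. If $E$ attains this value, $U$ is eventually constant. Otherwise, for $\epsilon\in(E_\infty,E(0)]$, define
$$\varphi(\epsilon)=\min\{\|\chi\|:(u,\chi)\in Z,\ \tfrac12\|u\|^2=\epsilon\}.$$
The set $Z$ is semialgebraic, so a minimizer $(u(\epsilon),\chi(\epsilon))$ can be chosen semialgebraically. On some interval $(E_\infty,\epsilon_1)$, the coordinates of $u(\epsilon)$ are $C^1$, monotone and bounded. This curve therefore has finite length.

Since $Q(u(\epsilon))=1$, (2) gives $1=\langle u,u'\rangle=-\langle\chi,u'\rangle\le\varphi\|u'\|$ almost everywhere. Thus $1/\varphi$ is integrable on $(E_\infty,\epsilon_1)$. Wherever $U'\ne0$ we have $\|U'\|=-E'/\|U'\|\le-E'/\varphi(E)$. So $U|_{[0,\infty)}$ has finite length and converges.

*Parts 2 and 3.* Put $R=N^{1/L}$, $u=\theta/R$ and $\mathcal L_\lambda=\mathcal L+\frac\lambda2\|\theta\|^2$. By the chain rule, $\frac d{dt}\mathcal L_\lambda=-\|\dot\theta\|^2$.

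By (8), the integral of $a^{L-2}W$ up to $T_*+s/\lambda$ is bounded, and eventually $a\ge1$ on this range. So some $t_1$ in the last $1/(\lambda R)$ units of time has $W(t_1)\le C\lambda R$. By (5), all margins at $t_1$ are then positive, and $\mathcal L\le me^{-z_*}\le2nmW=o(\lambda R^2)$. Corollary 3.6 now gives, for all $t\ge t_1$,
$$\mathcal L_\lambda(\theta(t))\le\mathcal L_\lambda(\theta(t_1))=\lambda R^2\big(\tfrac12\|U(s)\|^2+o(1)\big).$$
It follows that $\|u\|\le\|U(s)\|+o(1)$ at these times. By (5), also $z_*\ge N-O(\log N)$, that is, $Q(u)\ge1-o(1)$. This proves part 3.

Take $s=0$, and let primes denote derivatives with respect to $\lambda(t-T_*)$. The energy bound gives $\int_0^\infty\|u'\|^2\le C$. Moreover,
$$u'=\sum_k\mu_kg_k-u,\qquad g_k\in\partial q_k(u),\qquad0\le\mu_k=\frac{R^{L-2}w_k}\lambda\le R^{L-2}e^{-N(q_k(u)-1)}.$$
Consider times along the sequence of runs at which $u'\to0$. The identity $L\sum_k\mu_kq_k(u)=\langle u+u',u\rangle$ bounds the multipliers. Pass to a subsequence on which $u$, $\mu_k$ and $g_k$ converge. The last display forces $\mu_k\to0$ whenever the limit of $q_k(u)$ exceeds one. Hence the limit of $u$ lies in $\mathcal K$.

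Consequently, for each $\xi$ there is $\kappa>0$ such that, far enough along the sequence, $\operatorname{dist}(u,\mathcal K)>\xi$ implies $\|u'\|\ge\kappa$ at almost every time. These times have measure at most $C/\kappa^2$ in the rescaled variable. This proves part 2. ∎

### B.6 Diagonal Linear Nets

*Proof of Corollary 3.10.* The ascent curve is $V=(e^{\omega},e^{-\omega})$, where $\omega=2\int_0^\sigma\sum_ip_iy_ix_i$. Pairing $\omega$ with an optimal classifier of unit $L^1$-norm gives $\|\omega\|_\infty\ge2\gamma_1\sigma$. So $\log\|V\|^2\ge4\gamma_1\sigma$.

The ratio $\varrho=Q(V)/\|V\|^2$ is nondecreasing, and $(\log\|V\|^2)'=4\varrho$. Hence
$$\log\|V\|^2-\log2d\le4\sigma\varrho\le(\varrho/\gamma_1)\log\|V\|^2.$$
The $L^1$-norm of the effective weight is at most the squared parameter norm. Thus $\|V\|^2\ge e^{2s}/\gamma_1$ when $Q(V)=e^{2s}$, which gives the stated lower bound for $\varrho=\|U(s)\|^{-2}$. For the same reason, the $L^1$-margin is at least the normalized margin whenever the latter is positive. Apply Theorem 3.9, part 3. ∎

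## C Proofs for Regression

### C.1 Following the Path

Put $v=\theta/a$, $\tau=a^{-L}$, $\tau_0=\alpha^{-L}$, $\kappa=\frac2na^{2L-2}$ and $\rho=F(v)-\tau y$. With $J=J(v)$, homogeneity gives
$$\dot v=-\kappa J^\top\rho,\qquad\dot\rho=-\kappa JJ^\top\rho-\dot\tau y,\qquad\dot\tau=L\lambda\tau.$$
Choose $c_1>0$ so that $JJ^\top\succeq\nu I$, for some $\nu>0$, on the closed $c_1$-neighborhood of $\Gamma([0,M])$. There $J$ and $J^+$ are bounded and Lipschitz. We argue up to the first time at which $\|v-\Gamma(\tau)\|=c_1$. Initially this distance is $O(\tau_0)$.

Since $\kappa$ is nonincreasing and $\dot\tau$ is nondecreasing, the inequality $\frac d{dt}\|\rho\|\le-\nu\kappa\|\rho\|+\dot\tau\|y\|$ gives
$$\|\rho(t)\|\le C\big(\tau_0e^{-\nu\kappa(t)t}+\lambda\tau(t)/\kappa(t)\big).\tag{9}$$
Integrating $\frac d{dt}\|\rho\|^2\le-\nu\kappa\|\rho\|^2+C\dot\tau^2/\kappa$ gives
$$\int_0^t\kappa\|\rho\|^2\le C\big(\tau_0^2+\lambda\tau(t)^2/\kappa(t)\big).\tag{10}$$

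The velocity $\dot v$ lies in the row space of $J$, so $\dot v=J^+(\dot\rho+\dot\tau y)$. Define the corrected error $\Delta=v-J^+\rho-\Gamma(\tau)$. Then $\Delta(0)=O(\tau_0^2)$, and
$$\dot\Delta=\dot\tau\big(J(v)^+-J(\Gamma)^+\big)y-\Big(\frac d{dt}J(v)^+\Big)\rho.$$
Therefore
$$\|\dot\Delta\|\le C\dot\tau(\|\Delta\|+\|\rho\|)+C\kappa\|\rho\|^2\le C\dot\tau\|\Delta\|+C\big(\kappa\|\rho\|^2+\dot\tau^2/\kappa\big).$$
Grönwall's inequality, the bound $\int\dot\tau\le M$, and (10) yield $\|\Delta\|\le C(\tau_0^2+\lambda\tau^2/\kappa)$. Adding (9) and using $\tau_0\le\tau\le M$ proves the bound in Theorem 3.11. The same estimates give $\|v-\Gamma(\tau)\|\le C(\tau_0+\lambda/\kappa)$. Under the hypotheses of the theorem this is less than $c_1$, so the stopping time is never reached.

### C.2 Rich Regime

Suppose $y$ is a regular value. By homogeneity, so is $\tau y$ for every $\tau>0$. We have $F(U)=y$ and $J(U)U=Ly$. Hence
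$$U'=-U+LJ(U)^+y=-\Pi(U)U,$$
where $\Pi$ is the orthogonal projection onto $\ker J$. So $(\frac12\|U\|^2)'=-\|U'\|^2$. If $\tau_{\max}$ were finite, $\Gamma$ would eventually stay in a compact subset of $F^{-1}([\tau_{\max}/2,\tau_{\max}]\,y)$. The Jacobian has full rank there, which contradicts maximality.

The map $\Pi$ is continuous near $F^{-1}(y)$. Therefore a bounded sequence with $F(\theta_j)\to y$ and $\Pi(\theta_j)\theta_j\to0$ has only KKT points as limit points. Since $\int_0^\infty\|U'\|^2<\infty$, the claim about $U$ follows as in Appendix B.5.

At $t=\lambda^{-1}\log\alpha$ we have $a=1$. By (9), the regularized loss is $O(\lambda)$ at that time. From then on $\theta$ is bounded, $F(\theta)=y+O(\sqrt\lambda)$, and $\int\|\dot\theta\|^2dt=O(\lambda)$. Since $\Pi(\theta)\dot\theta=-\lambda\Pi(\theta)\theta$, we obtain $\int\|\Pi(\theta)\theta\|^2dt=O(1/\lambda)$. By the previous paragraph, for small $\lambda$ the integrand is at least a positive constant $c_\xi$ whenever $\theta$ is farther than $\xi$ from the KKT points. This completes the proof of Theorem 3.11. ∎

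### C.3 Proof of Proposition 3.12

Let $f(\theta;x)=\langle F(\theta),x\rangle$ for $x\in\mathbb R^2$, with the two standard basis vectors as training inputs, and take
$$F_1=\theta_3^3(\theta_3-2\theta_1),\qquad F_2=\theta_2^2\theta_3^2-\theta_1^3(\theta_3-\theta_1),\qquad y=(1,0),\qquad\bar\theta=(2,1,4).$$
Then $F(\bar\theta)=0$. The gradient $\nabla F_1(\bar\theta)$ equals $(-128,0,64)$, while $\nabla F_2(\bar\theta)$ has second coordinate $32$. So the two gradients are independent.

A feasible point has $\theta_3\ne0$. With $z=\theta_1/\theta_3$, the constraints become $(\theta_2/\theta_3)^2=z^3(1-z)$ and $\theta_3^4(1-2z)=1$. Thus $0\le z<\frac12$, and
$$\|\theta\|^2=\frac{1+z^2+z^3-z^4}{\sqrt{1-2z}}.$$
Each feasible point with $z>0$ lies on a smooth feasible curve parameterized by $z$. The norm has positive derivative along this curve, so the point is not a KKT point. The remaining feasible points are $(0,0,\pm1)$. There $\nabla F_2=0$ and $\nabla F_1=\pm(-2,0,4)$, so $\theta$ is not in the span of the constraint gradients. ∎
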